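# Optimal Policy Trees Have Narrow Skeletons: Near-Tight Sizes of Model Spaces in Multiagent Planning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that models another as a POMDP planner faces a continuum of models, and a handpicked subset may miss the true one. We ask how many models are needed to miss none. If the other agent's frame is known, has $n$ states and breaks ties in a fixed order, its beliefs produce at most $(e|A||\Omega|)^{(n-1)T}$ policy trees of horizon $T$. For $n\ge3$, some frames produce $(|A||\Omega|)^{(n-2)(T-n+2)}$. For fixed $n$ the count is thus polynomial in the size of one lookahead tree, whereas earlier techniques give bounds that are quasi-polynomial or depend on numerical precision. The reason is that every optimal tree can be decoded from a subtree of width $n-1$. The same result counts the plans obtainable by weighting a limited model space. If rewards and dynamics are unknown too, the count is $2^{O(T\log T)}$ for fixed $n$, $|A|$ and $|\Omega|$. We derive PAC guarantees for domains in which the subject agent's actions affect only its payoff, and show that other domains may require exponentially many interactions.

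**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** multiple agents; mental models; behavioral equivalence; POMDP

## 1. INTRODUCTION

Frameworks such as interactive POMDPs [7] and interactive dynamic influence diagrams (I-DIDs) [6] predict another agent by ascribing beliefs, preferences and capabilities to it, and then solving its planning problem. These *intentional* models form a continuum, of which a planner can hold only a finite part.

Chen, Doshi and Zeng [5] consider a subject agent $i$ that interacts repeatedly with a fixed agent $j$. Their algorithm, OPIAM, plans with a few weighted models and exchanges them with members of a larger candidate set. Its PAC bound presumes that the true model is a candidate. They note that behavioral equivalence could make the continuum finite without losing the true model, but experiment with arbitrary sets of 50 or 100 models. They also observe that combinations of wrong models can be useful. This raises two questions. How large is a model space that is certain to contain $j$'s behavior? And how many different plans can $i$ obtain by combining $k$ models?

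Both questions ask how many policy trees become optimal as $p$ real parameters vary. We call a model space *complete* if it represents each of these trees. The customary bound is doubly exponential in the horizon $T$. Region counting from the theory of neural networks reduces it to $(|A||\Omega|)^{O(pT^2)}$. This paper makes the following contributions, with ties broken in a fixed order.

1. If the parameters enter linearly, as initial beliefs and model weights do, every optimal tree is determined by at most $p$ nodes per depth. Hence there are at most $(e|A||\Omega|)^{pT}$ optimal trees, whatever the numbers in the problem. A construction shows that both the base and the exponent are nearly right.
2. If the parameters enter polynomially with degree $D$, the bound is $(30D|A|^3|\Omega|)^{pT}$. This covers an agent whose rewards and dynamics are unknown, given a bound on its number of states.
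3. Nested model spaces with known frames remain singly exponential in $T$ if each level holds a bounded number of models. Without this limit they can be doubly exponential at level 1.
4. Suppose that $i$'s actions affect only its payoff, and that the action and observation sets have bounded size. Then $\Theta(nT/\epsilon^2)$ interactions are necessary and sufficient, in the worst case, to respond $\epsilon$-optimally to a known $n$-state frame with an unknown belief ($n\ge3$, $T\ge2n$). Against an arbitrary $j$, $O(kT/\epsilon^2)$ interactions suffice to come within $\epsilon$ of the best combination of $k$ models.

## 2. BACKGROUND: INTENTIONAL MODELS

### 2.1 Representation

Let $A$ and $\Omega$ be an agent's actions and observations, with $|A|,|\Omega|\ge2$. A *history* of depth $t<T$ is a sequence $h=(a^0,o^1,\ldots,a^{t-1},o^t)$. The empty history is $h_0$, and $hao$ extends $h$ by one step.

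**DEFINITION 1 (LOOKAHEAD PROBLEM).** *A lookahead problem with $p\ge1$ parameters assigns a number $r(h,a;\theta)$ to each history $h$, action $a$ and $\theta\in\mathbb R^p$. It is affine if every $r(h,a;\cdot)$ is affine. It has degree $D\ge1$ if every $r(h,a;\cdot)$ is a polynomial of degree at most $D$.*

Here $r$ is an expected reward multiplied by the probability of the observations in $h$. Leaving beliefs unnormalized keeps its dependence on $\theta$ simple.

**EXAMPLE 1 (LEVEL 0 MODELS).** A *frame* with $n\ge2$ states consists of a discount $\gamma\in(0,1]$, reward vectors $R_a$, and matrices $P_{a,o}(s',s)=Pr(s',o\mid s,a)$. A model adds an initial belief $b$. Then

$$r(h,a)=\gamma^t\,R_a^{\top}P_{a^{t-1},o^t}\cdots P_{a^0,o^1}\,b. \tag{1}$$

If only $b$ is unknown, the problem is affine with $p=n-1$.

**EXAMPLE 2 (LIMITED MODEL SPACE).** Let $i$ hold $k\ge2$ models of $j$, of any kind, and a fixed belief over the physical state. Each model $m$ defines terms $r_m(h,a)$ on $i$'s histories. With weights $\theta$ on the models, $i$'s I-DID maximizes the total of $r=\sum_m\theta_mr_m$. This problem is affine with $p=k-1$.

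### 2.2 Solutions

A policy tree $\pi$ at $h$ consists of an action $a$ and, unless $h$ has depth $T-1$, a policy tree at each $hao$. Its value $\alpha_h(\pi;\theta)$ is the sum of $r$ over its nodes and their actions.

Order the actions. Order the trees lexicographically, written $\prec$, by listing their actions in preorder. Let $\pi_h(\theta)$ be the first tree of maximum value at $h$. It takes the first optimal action at each node, and so the first action after a history deemed impossible. If $\pi_h(\theta)$ starts with $a$, its subtrees are the $\pi_{hao}(\theta)$.

Models with the same tree are *behaviorally equivalent* [15, 16]. A complete model space therefore needs at most one model for each member of

$$\mathcal T=\{\pi_{h_0}(\theta):\theta\in\mathbb R^p\}.$$

In Example 1, $|\mathcal T|$ also bounds the number of $\alpha$-vectors in the minimal representation of the value function [17].

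Three bounds follow from familiar arguments.

- There are $|A|^{(|\Omega|^T-1)/(|\Omega|-1)}$ trees in all [10].
- If all numbers in a frame are multiples of $1/\Delta$ in $[-1,1]$, with $\Delta\ge2$, there are $\Delta^{O(nT)}$ possible $\alpha$-vectors. This bound grows with the precision. It says nothing when the dynamics are real-valued or unknown.
- Once all deeper decisions in an affine problem are fixed, those at depth $t$ are settled by at most $|A|^2(|A||\Omega|)^t$ hyperplanes. Multiplying the numbers of regions over the depths, as in [2, 14], gives $(|A||\Omega|)^{O(pT^2)}$.

## 3. SKELETONS OF OPTIMAL POLICY TREES

The last argument pays for every node at every depth. We show that it is enough to follow $p$ nodes.

### 3.1 Encoding and Decoding

**DEFINITION 2 (SKELETON).** *A skeleton of a policy tree consists of sets of its nodes $U_0,\ldots,U_{T-1}$, together with their actions. Here $U_0=\{h_0\}$, and $U_{t+1}$ contains exactly $\min(p,|\Omega||U_t|)$ children of the nodes in $U_t$.*

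For an affine problem and $\eta>0$, define the closed polyhedron

$$C_h(\pi)=\left\{\theta:\ \alpha_h(\pi;\theta)-\alpha_h(\pi';\theta)\ge\begin{cases}\eta&\text{for all }\pi'\prec\pi\\0&\text{for all }\pi'\succ\pi\end{cases}\right\}.$$

Every $\theta\in C_h(\pi)$ has $\pi_h(\theta)=\pi$. The procedure in Fig. 1 works upward from the leaves. It uses the subtrees it already knows to choose a parameter (line 3), and uses that parameter to fill in the missing subtrees (line 5).

> **DECODE** (skeleton $U_0,\ldots,U_{T-1}$ with actions $a_h$)
> 1. For each $h\in U_{T-1}$, let $\hat\pi_h$ be the single action $a_h$
> 2. **For** $t$ **from** $T-2$ **down to** $0$ **do**
> 3. &emsp;Let $c$ be the point of $\bigcap_{h\in U_{t+1}}C_h(\hat\pi_h)$ nearest to the origin
> 4. &emsp;**For each** $h\in U_t$ **do**
> 5. &emsp;&emsp;Let $\hat\pi_h$ have root action $a_h$ and subtrees $\pi_{ha_ho}(c)$, $o\in\Omega$
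> 6. Return $\hat\pi_{h_0}$

**Figure 1: Recovering a policy tree from a skeleton.**

The point $c$ changes with the depth and need not be close to the true parameter. Lemma 1 lets us choose the skeleton so that $c$ gives the right subtrees nonetheless. All proofs are in the Appendix.

**LEMMA 1.** *Let $r\ge p$ closed polyhedra in $\mathbb R^p$ have a nonempty intersection. The point of this intersection nearest to the origin is also the nearest point of the intersection of some $p$ of them.*

**THEOREM 1.** *For every affine lookahead problem there is an $\eta>0$ such that each tree in $\mathcal T$ is returned by DECODE on one of its skeletons. Consequently,*

$$|\mathcal T|\ \le\ |A|^{pT}\binom{p|\Omega|}{p}^{T-1}\ \le\ (e|A||\Omega|)^{pT}.$$

In terms of the size $s=(|A||\Omega|)^T$ of the lookahead tree, the bound is at most $s^{2p}$. If the agent instead randomizes uniformly over its optimal actions, the same proof bounds its behaviors by $(e\,2^{|A|}|A||\Omega|)^{pT}$.

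**EXAMPLE 3.** In the tiger problem $p=1$, so a skeleton is a single policy path. In the UAV problem of [5], $n=25$ and $|A|=|\Omega|=5$. At $T=8$, naming an arbitrary policy tree takes over 226,000 bits. Naming an optimal one takes fewer than 1,200.

Decision problems in extensive form need not have a regular shape. Their optimal values are still built from the leaves by sums and maxima, and the count remains polynomial.

**PROPOSITION 1.** *Let a function on $\mathbb R^p$ be given by an expression in $+$ and $\max$ with $s\ge2$ affine leaves. Then it has $s^{O(p)}$ linear pieces.*

### 3.2 Unknown Preferences and Capabilities

When the frame is unknown as well, Eq. 1 is no longer affine. The region in which a tree is optimal may then be disconnected, and Lemma 1 does not apply. We can still follow $p$ nodes per depth if we count the faces of the regions along with the regions.

**THEOREM 2.** *Every lookahead problem of degree $D$ satisfies $|\mathcal T|\le(30D|A|^3|\Omega|)^{pT}$.*

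Table 1 applies the two theorems to Eq. 1. Its last row counts the trees produced by all $n$-state POMDPs together.

| Unknown | $p$ at most | $D$ | $\ln\lvert\mathcal T\rvert$ at most |
|---|---|---|---|
| Belief | $n-1$ | $1$ | $(n-1)T\ln(e\lvert A\rvert\lvert\Omega\rvert)$ |
| Belief and rewards | $2n\lvert A\rvert$ | $2$ | $O(n\lvert A\rvert\,T\ln(\lvert A\rvert\lvert\Omega\rvert))$ |
| Belief and entire frame | $2n^2\lvert A\rvert\lvert\Omega\rvert$ | $2T$ | $O(n^2\lvert A\rvert\lvert\Omega\rvert\,T\ln(T\lvert A\rvert\lvert\Omega\rvert))$ |

**Table 1: Sizes of complete model spaces at level 0.**

## 4. SAVINGS AND PAC BOUNDS

In the affine case the trees can be listed as well as counted. For fixed $n$, building a complete model space thus takes time polynomial in the cost of solving one model by full lookahead. For fixed $k$, the same holds for precomputing $i$'s plans for all model weights.

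**PROPOSITION 2.** *Consider an affine problem with rational coefficients, with $\theta$ restricted to the probability simplex. Its optimal trees, and a parameter for each, can be listed in time polynomial in $(e|A||\Omega|)^{pT}$ and the input length. Incremental pruning [4] solves an $n$-state POMDP within the same bound, with $p=n-1$.*

At higher levels, a belief ranges over models of the other agent, so its dimension can itself be exponential in $T$. Limited model spaces prevent this.

**PROPOSITION 3.** *Let each level have one known frame with at most $n$ states, $|A|$ actions and $|\Omega|$ observations. Let each belief at level $l\ge1$ be supported on at most $k\ge2$ models of level $l-1$, which may themselves be unknown. Then the number $K_l$ of level $l$ policy trees satisfies $\ln K_l\le3k^l\,nT\ln(e|A||\Omega|)$.*

We turn to learning. In independent interactions, $j$ executes a fixed policy in a domain known to $i$. This domain need not agree with $j$'s frame. Agent $i$ sees only its own *path* of $T$ actions and $T$ observations. Its payoff is a known function of this path with values in $[0,1]$.

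Call the domain *passive* if, for every policy of $j$, the distribution of $i$'s observation sequence does not depend on $i$'s actions. Prediction and plan recognition by an unobtrusive observer are examples.

**PROPOSITION 4.** *Let $\epsilon,\delta\in(0,1)$.*

*(a) Let $j$'s tree belong to a known set of size $K$, such as one in Table 1 or Proposition 3. Let $i$ play a fixed policy $N\ge8\epsilon^{-2}\ln(K/\delta)$ times and select a tree of maximum likelihood. With probability at least $1-\delta$, this tree predicts the distribution of $i$'s path under that policy within total variation $\epsilon/2$. In a passive domain, a best response to this single tree is then $\epsilon$-optimal.*

*(b) Let the domain be passive and $j$'s policy arbitrary. Let $i$ hold $k$ models as in Example 2, and let*

$$N\ge2\epsilon^{-2}\big((k-1)T\ln(e|A_i||\Omega_i|)+\ln(2/\delta)\big).$$

*Let $i$ select the weights whose plan has the best average payoff on $N$ recorded observation sequences. With probability at least $1-\delta$, this plan is within $\epsilon$ of the best plan produced by any weights.*

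Part (a) needs no lucky choice of candidates, because the space is complete. Part (b) concerns the case singled out in [5], in which every model is wrong.

## 5. WORST-CASE DOMAINS

In place of experiments, we construct domains that show how far these bounds can be improved. The first step lets a belief carry an arbitrary linear system. The device is due to Turakainen [18].

**LEMMA 2.** *Let $L_{a,o}$ be linear maps on $\mathbb R^m$ and $\rho_a$ linear functionals. For every sufficiently small $\kappa>0$ there is a frame with $m+1$ states with the following property. For each $x\in\mathbb R^m$, there are a belief and a constant $c>0$ such that at every depth $t$,*

$$r(h,a)=c\,(\kappa/|\Omega|)^t\,\rho_a\big(L_{a^{t-1},o^t}\cdots L_{a^0,o^1}x\big).$$

Such an agent controls the linear system with discount $\kappa$, and regards its observations as uniformly random.

**THEOREM 3.** *For all $n\ge3$ and $|A|,|\Omega|\ge2$ there is one $n$-state frame with the following property. For every $T\ge n-2$, put $\nu=(n-2)(T-n+2)$. Then there are $(|A||\Omega|)^\nu$ beliefs, no two of which share an optimal policy tree. If observations must depend only on the new state, $4n$ states suffice.*

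By Theorems 1 and 3, the worst-case growth factor per step of the horizon lies between $(|A||\Omega|)^{n-2}$ and $(e|A||\Omega|)^{n-1}$. For $T\ge2n$ we have $\nu\ge nT/6$. The worst-case numbers of behavioral classes and of $\alpha$-vectors are then both $(|A||\Omega|)^{\Theta(nT)}$.

**PROPOSITION 5.** *Let $j$ have two actions and two observations, and let $n\ge3$ and $T\ge2n$.*

*(a) For the frame of Theorem 3, there are $\nu$ observation sequences on which $j$'s actions show all $2^\nu$ patterns as its belief varies. A model space that always contains a model correct on three quarters of these sequences has at least $e^{\nu/8}$ members.*

*(b) There are fixed frames for which level 1 beliefs on $k\le2^{T-2}$ models produce at least $2^{k(T-1-\lceil\log_2k\rceil)}$ trees.*

*(c) For the frame of Theorem 3 and $\epsilon\le1/32$, there is a passive domain in which finding an $\epsilon$-optimal policy with probability $7/8$, for every belief of $j$, takes more than $\nu/(2048\epsilon^2)$ interactions.*

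*(d) For $\epsilon<1/2$, there are a four-state frame and a non-passive domain in which finding an $\epsilon$-optimal policy with probability $1/2$, for every belief of $j$, takes at least $2^{T-2}-1$ interactions.*

By (a), tolerating errors in the predicted actions does not change the order of the exponent. By (b), the limit on $k$ in Proposition 3 is needed. Part (c) matches Proposition 4(a). Part (d) shows that its best-response guarantee does not extend to all domains.

## 6. RELATED WORK

Rathnasabapathy et al. [16] and Pynadath and Marsella [15] group models by behavior, and Zeng and Doshi [21] develop exact and approximate groupings for I-DIDs. These methods compress a model space. Our results bound the size of what remains. Exact POMDP algorithms [4, 10, 17] are usually analyzed in terms of their sets of $\alpha$-vectors, whose worst-case size Theorems 1 and 3 settle up to a constant factor in the exponent.

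The closest earlier work is geometric. Gritzmann and Sturmfels [8] bound Minkowski sums in fixed dimension. Weibel [20] shows that the face numbers of a sum of many polytopes are governed by sums of a few of them, and Montúfar et al. [14] use a relation of this kind for a layer of a maxout network. One step of our argument is a form of this principle. What we add is an induction on $p$ subtrees at once, so that the cost of a step does not grow with the width of the tree. Hrubeš and Yehudayoff [9] prove a linear bound on planar shadows of polytopes built by monotone formulas, which corresponds to $p=1$ in Proposition 1. We know of no earlier polynomial bound for $p\ge2$.

Encoding a solution by the few constraints that support it is familiar from support vectors and sample compression [11]. The proof of Theorem 2 combines our induction with the perturbation method of Warren [19] and a bound of Milnor [13].

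Liu et al. [12] learn in partially observable games whose observations reveal the state, and Arora [1] treats opponents that respond smoothly to the learner's policy. Both address exploration, which we do not. Our statistical arguments are standard, and their new ingredient is the count.

## 7. CONCLUDING REMARKS

When $p$ parameters enter linearly, an optimal policy tree with exponentially many nodes is determined by at most $pT$ of them. This fixes the order of the logarithm of a complete model space, and bounds what a limited model space can express. Complete spaces remain too large to store in most domains, but sample sizes depend only on their logarithm.

Three questions remain open. We do not know whether the factor $e$ in Theorem 1 is needed, or whether the factor $\ln T$ is needed for unknown dynamics. Nor do we know which non-passive domains permit a polynomial number of interactions.

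## APPENDIX

**PROOF OF LEMMA 1.** Write the constraints as $g\cdot\theta\ge z$. A feasible point $c$ is nearest to the origin exactly when it is a nonnegative combination of the normals $g$ of constraints tight at $c$. By Carathéodory's theorem for cones, at most $p$ normals suffice. Choose $p$ of the polyhedra that include these constraints. The same criterion then holds for their intersection. □

**PROOF OF THEOREM 1.** Choose one parameter, a *witness*, for each tree in the finite set $\mathcal T$. Let $\eta>0$ be at most every positive difference $\alpha_h(\pi;\theta)-\alpha_h(\pi';\theta)$ at a witness. Then each witness $\theta$ lies in $C_h(\pi_h(\theta))$ for every $h$.

Fix a tree in $\mathcal T$ with witness $\theta$. Given $U_t$, let $W$ be the set of all children of $U_t$ in this tree. The intersection of the polyhedra $C_h(\pi_h(\theta))$ over $h\in W$ contains $\theta$. Let $c_t$ be its point nearest to the origin. If $|W|\le p$, put $U_{t+1}=W$. Otherwise let $U_{t+1}$ be the $p$ nodes supplied by Lemma 1. In both cases, $c_t$ is the nearest point of the intersection over $U_{t+1}$ alone.

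We show by downward induction that DECODE has $\hat\pi_h=\pi_h(\theta)$ for $h\in U_t$. This is immediate at depth $T-1$. If it holds at depth $t+1$, line 3 computes $c_t$. For every $h\in W$, including those outside the skeleton, $c_t$ lies in $C_h(\pi_h(\theta))$. Hence $\pi_h(c_t)=\pi_h(\theta)$, and line 5 is correct.

Distinct trees therefore have distinct skeletons. There are at most $|A|^p$ choices of actions at each depth. Given these and $U_t$, there are at most $\binom{p|\Omega|}{p}\le(e|\Omega|)^p$ choices of $U_{t+1}$. This proves the bound.

For uniform randomization, replace $\pi_h(\theta)$ by the set of all optimal trees at $h$. Its polyhedron requires these trees to have equal values, exceeding all others by at least $\eta$. The set is determined by the optimal actions at $h$ and the corresponding sets at the histories following them. A node now has at most $2^{|A|}$ labels and $|A||\Omega|$ children, and the argument is otherwise unchanged. □

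**PROOF OF PROPOSITION 1.** We first balance the expression, following Brent [3]. Make all operations binary, and take a subexpression $G$ with between $s/3$ and $2s/3$ leaves. By distributivity, the expression equals $\max(G+G',G'')$. Here $G'$ is the sum of the other operands at the $+$ nodes above $G$, and $G''$ results from replacing $G$ by $-\infty$ and simplifying. Either may be absent, and each has at most $2s/3$ leaves. Recursion gives an equivalent expression of depth $d=O(\log s)$.

Now take $A=\Omega=\{0,1\}$ and $T=d+1$. Assign the whole expression to $h_0$, and continue as follows.

- If $h$ has $\max(G_0,G_1)$, give $G_a$ to $ha0$ and zero to $ha1$.
- If $h$ has $G_0+G_1$, give $G_o$ to $hao$.
- If $h$ has an affine function $f$, put $r(h,a;\cdot)=f$ and give zero to its extensions.

Put $r(h,a;\cdot)=0$ in the first two cases. The optimal value equals the expression, and each linear piece is the value of a tree in $\mathcal T$. Theorem 1 gives at most $(4e)^{pT}=s^{O(p)}$ pieces. □

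**PROOF OF THEOREM 2.** We use Milnor's bound [13]: the common zero set in $\mathbb R^p$ of polynomials of degree at most $D$ has at most $D(2D-1)^{p-1}\le(2D)^p$ connected components.

*Tests.* Choose witnesses as before. Let $2\eta>0$ be at most every positive difference of tree values at a witness. Let $\psi$ assign an action to every proper extension of $h$. Write $Q^\psi(h,a)$ for the value of the tree at $h$ that starts with $a$ and then follows $\psi$. It is a polynomial of degree at most $D$. For each $h$, $\psi$ and ordered pair $a\ne a'$, introduce a *test*

$$Q^\psi(h,a)-Q^\psi(h,a')\ge z.$$

Each test has its own threshold, with $z\in(-\eta,0)$ if $a<a'$ and $z\in(\eta,2\eta)$ if $a>a'$. The image of a polynomial map from $\mathbb R^p$ to $\mathbb R^{p+1}$ has measure zero. We may therefore choose the thresholds so that no $p+1$ tests are tight at a common point.

*Cells.* Let $U$ be a set of histories of equal depth. A *labeling* of $U$ assigns an action to each member of $U$ and to all their extensions. At each of these histories, it selects the $|A|-1$ tests that compare its action with the others, using its own labels as $\psi$. Its *cell* is the closed set on which all selected tests hold.

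Different labelings of $U$ have disjoint cells. Indeed, take a deepest history at which they differ, with actions $a<a'$. They use the same $\psi$ there. One requires $Q^\psi(h,a')-Q^\psi(h,a)<\eta$, and the other requires it to exceed $\eta$.

A witness $\theta$ lies in the cell of the labeling that gives each $h$ the root action of $\pi_h(\theta)$. So $|\mathcal T|$ is at most the number of nonempty cells for $\{h_0\}$.

*Faces.* A *face* of $U$ is a labeling together with a set $I$ of its tests that are all tight at some point of its cell. The set $I$ may be empty. Let $F(U)$ count the faces. Let $M_t$ be the maximum of $F(U)$ over sets of at most $p$ histories of depth $t$, and put $M_T=F(\emptyset)=1$. Then $|\mathcal T|\le M_0$.

We claim that a set $W$ of at least $p$ histories of depth $t$ satisfies

$$F(W)\le\binom{|W|}{p}(4D)^pM_t. \tag{2}$$

Fix a face of $W$ with test set $I$. Among the points of its cell at which $I$ is tight, choose $x$ whose set $I'$ of tight selected tests is maximal. Then $|I'|\le p$. Consider the set of all points of $\mathbb R^p$ at which $I'$ is tight, and let $Y$ be its connected component containing $x$.

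The part of $Y$ in the cell is closed in $Y$. It is also open in $Y$, since by maximality all other selected tests hold strictly there. Hence $Y$ lies in the cell. Because cells are disjoint, $Y$ determines the labeling.

The tests in $I'$ lie at or below the members of some $p$-element set $U\subseteq W$. The restricted labeling, together with $I'$, is a face of $U$. The original face is thus determined by $U$, a face of $U$, one of at most $(2D)^p$ components, and one of at most $2^p$ subsets $I\subseteq I'$. This proves (2).

*Recursion.* Let $U$ contain at most $p$ histories of depth $t$. Let $W$ be their one-step extensions, so $|W|\le p|A||\Omega|$, with $W$ empty if $t=T-1$. By (2), or directly if $|W|<p$,

$$F(W)\le(4eD|A||\Omega|)^pM_{t+1}.$$

A face of $U$ is determined by its restriction to $W$, its actions on $U$, and the tests of $I$ located at $U$. The restriction is a face of $W$. There are at most $|A|^p$ choices of actions, and at most $\sum_{r\le p}\binom{p|A|}{r}\le(e|A|)^p$ choices of tests. Therefore $M_t\le(4e^2D|A|^3|\Omega|)^pM_{t+1}$. Since $4e^2<30$, the theorem follows. □

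**PROOF OF PROPOSITION 2.** Put $K=(e|A||\Omega|)^{pT}$. Working upward, we compute the set $\Gamma_h$ of trees $\pi_h(\theta)$ with $\theta$ in the simplex. Once $\Gamma_h$ is known, the condition $\pi_h(\theta)=\pi$ is a system of at most $|\Gamma_h|\le K$ strict or weak linear inequalities.

For each action $a$, build the tuples of subtrees $(\pi_{hao}(\theta))_o$ one observation at a time. Use linear programming to discard partial tuples that no $\theta$ realizes. Each surviving partial tuple extends to a realized full tuple. There are at most $K$ full tuples, by Theorem 1 applied with a large constant penalty on the other root actions. Finally, keep each resulting tree that is the first maximizer among all candidates for some $\theta$. This takes polynomially many linear programs of polynomial size.

In incremental pruning, a vector surviving in a partial cross-sum is uniquely maximal at some belief. It is therefore the value of a realized partial tuple. Likewise, a vector surviving the final union is the value of a tree in $\mathcal T$. So every pruned set has at most $K$ members. The bit lengths of the vectors are polynomial in $T$ and the input length. □

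**PROOF OF PROPOSITION 3.** Put $E=nT\ln(e|A||\Omega|)$, so that $\ln K_0\le E$. A level $l$ problem depends on its $k$ lower-level models only through their trees. There are at most $K_{l-1}^k$ choices of these. For each choice, the problem is affine in a belief with at most $kn-1$ parameters. Thus $\ln K_l\le k\ln K_{l-1}+kE$, which gives

$$\ln K_l\le k^lE+(k+\cdots+k^l)E\le3k^lE.\qquad\square$$

**PROOF OF PROPOSITION 4.** (a) Let $P$ be the true distribution of $i$'s path. Let $Q$ be that of a tree at total variation distance more than $\epsilon/2$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $Q$ fits the data at least as well as $P$ is at most

$$\Big(\sum\sqrt{PQ}\Big)^N\le(1-\epsilon^2/4)^{N/2}\le e^{-N\epsilon^2/8}\le\delta/K.$$

A union bound gives the first claim. In a passive domain, the value of any policy of $i$ is the expectation of a $[0,1]$-valued function of its observation sequence. The selected tree therefore predicts every value within $\epsilon/2$, and a best response to it loses at most $\epsilon$.

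(b) By Theorem 1 and Example 2, there are at most $(e|A_i||\Omega_i|)^{(k-1)T}$ plans. Each recorded sequence gives an unbiased sample of every plan's payoff. By Hoeffding's inequality and a union bound, all averages are within $\epsilon/2$ of their means with probability at least $1-\delta$. □

**PROOF OF LEMMA 2.** Identify $\mathbb R^m$ with the vectors in $\mathbb R^{m+1}$ whose entries sum to zero. Let $\bar b$ be the uniform belief, and extend $L_{a,o}$ and $\rho_a$ linearly by sending $\bar b$ to zero. Let $J$ be the matrix with all entries $1/(m+1)$. Set

$$\gamma=1,\qquad R_a=\rho_a,\qquad P_{a,o}=(J+\kappa L_{a,o})/|\Omega|.$$

The columns of $L_{a,o}$ sum to zero, so this is a frame for small $\kappa$. For small $c>0$, the vector $\bar b+cx$ is a belief, and $P_{a,o}(\bar b+cx)=(\bar b+c\kappa L_{a,o}x)/|\Omega|$. Iterate this identity in Eq. 1. □

**PROOF OF THEOREM 3.** Put $q=|A|$, $B=4q|\Omega|$ and $d=n-3$. Number the actions and observations from 0. Apply Lemma 2, with $\kappa\le1/(8q^2)$, to vectors $x=(\lambda,u,w_1,\ldots,w_d)$ and the system

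$$\lambda'=\lambda/B,\qquad u'=u-a\lambda-qo\lambda/B+\mathbf 1[o=1]\,w_1,\qquad w'_g=w_{g+1}.$$

Here $w_{d+1}=0$. The rewards are $\rho_a(x)=au-a^2\lambda/2$. We start from $\lambda=1$ and write $v=u/\lambda$. Then

$$v'=B(v-a)-qo+\mathbf 1[o=1]\,w_1/\lambda'. \tag{3}$$

*If $v\in[a,a+1/4]$ for an action $a$, then $a$ is the unique optimal action.* Its immediate reward exceeds that of any other action by at least $\lambda/4$. For a given observation, two actions lead to vectors that differ only in $u$, by at most $q\lambda$. Under a fixed tree, this difference persists unchanged. The discounted continuation values thus differ by at most $\kappa q^2\lambda/(1-\kappa)<\lambda/4$.

*Codes.* Put $\tau=T-d-1$. For a word $\sigma=(a_0,o_0,\ldots,a_{\tau-1},o_{\tau-1})$, define

$$y_\tau=1,\qquad y_t=a_t+(y_{t+1}+qo_t)/B,\qquad y(\sigma)=y_0.$$

By induction, $y_t\in[a_t,a_t+1/4]\subset[0,q)$ for $t<\tau$. The number $y(\sigma)$ is a multiple of $B^{-\tau}$. It determines $\sigma$, since $a_t=\lfloor y_t\rfloor$ and $o_t=\lfloor B(y_t-a_t)/q\rfloor$.

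All the $w_g$ vanish from depth $d$ onward. Suppose that $v=y(\sigma)$ at a node of depth $d$. By (3), every optimal tree then plays the actions of $\sigma$ along its observations, and ends with action 1.

*Independent branches.* Choose any words $\sigma_0,\ldots,\sigma_d$. Let branch 0 be the observation sequence of $d$ zeros. For $1\le g\le d$, let branch $g$ have a 1 in position $g$ and zeros in the other $d-1$ positions.

Start from $u=B^{-d}y(\sigma_0)$. Among these branches, the initial $w_g$ enters (3) only on branch $g$. Choose it so that $v=B^{g-d}y(\sigma_g)$ at depth $g$ on that branch. On every branch, $v\in[0,1/4]$ before depth $d$, so action 0 is played. Thus $v=y(\sigma_g)$ at the end of branch $g$. This gives $(q|\Omega|)^{(d+1)\tau}=(|A||\Omega|)^\nu$ starting vectors.

Take two of them, with $y(\sigma_g)>y(\sigma'_g)$ for some $g$. A tree optimal for the first plays zeros on branch $g$, follows $\sigma_g$, and ends with action 1. From the second vector, the same history reaches

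$$v=1-B^\tau\big(y(\sigma_g)-y(\sigma'_g)\big)\le0$$

at the last step. Action 0 is strictly better than action 1 there. The history has positive probability, so the tree is not optimal for the second vector.

*Observations that depend only on the new state.* Write $L_{a,o}=\bar L_a+f_1(o)G_1+f_2(o)G_2$, where each $f_r$ has mean zero and $|f_r|\le1$. This is possible because $L_{a,o}$ is affine in $o$ and $\mathbf 1[o=1]$. Attach one of four tags $(r,\pm)$ to each state. Ignoring the old tag, move to tag $(r,\pm)$ by the matrix $(J+\kappa\bar L_a\pm2\kappa G_r)/4$, which is nonnegative for small $\kappa$. Emit $o$ there with probability $(1\pm f_r(o))/|\Omega|$. Summing over the tags gives $P_{a,o}$. □

**PROOF OF PROPOSITION 5.** (a) In the preceding proof, take words whose observations are all zero. Their actions are arbitrary. They appear after branch $g$ followed by $t$ zeros, for $0\le g\le d$ and $0\le t<\tau$. By Hoeffding's inequality, one model is correct on three quarters of these sequences for at most a fraction $e^{-\nu/8}$ of the patterns.

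(b) Use the three-state frame of Theorem 3 at level 0. If it always observes 0, its first $T-1$ actions can form any binary string. In the level 1 frame, let the other agent always observe 0. Let the level 1 agent see the other's previous action, and earn 1 for matching its current action.

Fix $k$ distinct prefixes of length $\lceil\log_2k\rceil$ and extend them arbitrarily to length $T-1$. Give the corresponding models equal weight. After seeing a prefix, the level 1 agent predicts the rest of that string exactly. Different extensions therefore give different trees.

(c) The domain draws one of the $\nu$ sequences in (a) uniformly, names it to $i$, and feeds it to $j$, followed by zeros. The last observation of $i$ reports $j$'s action after that sequence, correctly with probability $1/2+\beta$, where $\beta=8\epsilon\le1/4$. Agent $i$ observes nothing else. It earns 1 if its last action equals the report that follows.

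Draw the pattern uniformly. For two patterns differing in one bit, the KL divergence between their distributions over $N$ interactions is

$$\frac N\nu\,2\beta\ln\frac{1+2\beta}{1-2\beta}\le\frac{16\beta^2N}{\nu}.$$

If $N\le\nu/(32\beta^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. The final policy then guesses an expected fraction of at least $1/4$ of the bits wrongly.

An $\epsilon$-optimal policy errs on a fraction of at most $\epsilon/(2\beta)=1/16$. Success with probability $7/8$ would make the expected fraction at most $3/16$, a contradiction. Hence $N>\nu/(2048\epsilon^2)$.

(d) Apply Lemma 2 to the three-dimensional space of polynomials of degree at most 2, with

$$(L_{a,o}f)(y)=f((y+o)/2),\qquad\rho_0=0,\qquad\rho_1(f)=f(1/2).$$

Actions do not affect the dynamics. So after $o^1,\ldots,o^t$, agent $j$ plays 1 exactly when the initial $f$ is positive at the binary number $0.o^1\cdots o^t1$.

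For a key $z\in\{0,1\}^{T-1}$, let $y_z$ be the binary number $0.z1$, and take $f(y)=4^{-T}/2-(y-y_z)^2$. Then $j$ plays 1 only after observing the entire key.

In the domain, let each agent observe the other's actions, and pay $i$ 1 if $j$'s last action is 1. Fix the learner's random choices, and consider the run in which it sees only zeros. It tries at most $N$ keys. Its final policy plays at most one key with probability above $1/2$. So it succeeds for at most $N+1$ of the $2^{T-1}$ keys. Averaging over a uniform key gives $N+1\ge2^{T-2}$. □
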